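\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\G}{\mathcal G}
\renewcommand{\H}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Coherence for pregames by unilateral deviation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Hedges' theorem that pregames form a symmetric monoidal category. As in the original, pregames are built from sets and functions, with pure strategies, and are taken up to bijection of strategy sets. We read a string diagram as a system of equations. A strategy profile is an equilibrium exactly when each box of the diagram is rational in the context found by overwriting its output and solving the other equations. This description is proved by one induction and mentions only the wiring. Each axiom of a symmetric monoidal category has the same wiring on both sides, so none of them needs a calculation.
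\end{abstract}

\section{Introduction}

This paper gives a new proof of the main result of Hedges \cite[theorems 1 and 2]{hedges15}: pregames over sets, taken up to bijection of strategy sets, are the morphisms of a symmetric monoidal category. Pregames are now usually called open games. The difficulty in the theorem is that the equilibria of a composite are defined by recursion on the way it is bracketed. We remove the difficulty by solving the recursion. The continuation that finally reaches a component answers a question in which no brackets appear: what outcome would come back to this component if it alone changed its move?

In \cite{hedges15} the category laws are checked by expanding the definitions, while functoriality of the tensor and naturality of the structural maps are not checked. Full treatments, with best responses in place of equilibria, followed in \cite{thesis,morphisms}; see also \cite{ghwz}. The simplest proofs known to us go through lenses. Bolt, Hedges and Zahn \cite[section 2]{bhz} construct the symmetric monoidal category of lenses and then lift the axioms to games. Atkey et al.\ \cite{atkey} divide the work into general constructions on arrows and bimodules, each with its own laws to verify. Both papers also treat probabilistic games, which we do not. For the original theorem our proof needs less. There is no intermediate category, and the comparisons of play functions, coplay functions and continuations, law by law, are all replaced by one induction whose steps are the definitions of composition and tensor.

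The ingredients are borrowed. Our networks are the combinatorial string diagrams of Joyal and Street \cite{js}, and the principle that a semantics for acyclic wirings yields a symmetric monoidal category is developed by Patterson, Spivak and Vagner \cite{psv}. Overwriting one equation of an acyclic system is Pearl's notion of intervention \cite{pearl}. It is applied to games in \cite{hammond}, building on the influence diagrams of \cite{km}, and a link with influence diagrams was already suggested in \cite{hedges15}. Composing the flow of information first and consulting preferences afterwards is the approach taken, for a related category, in \cite{cybernetics}. The closest earlier argument is in \cite{bhz}, where the associator is handled by showing that three games have the same `local contexts' under both bracketings. What we add is a description of all local contexts that makes such comparisons unnecessary. No result of these papers is assumed.

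\paragraph{Outline}

Section \ref{pregames} recalls the definitions. Section \ref{coherence} contains the whole proof, and also recovers the law for the teleological unit \cite[theorem 3]{hedges15}. Section \ref{selection} applies the method to the two examples of \cite{hedges15}, and section \ref{future} lists what it leaves open.

\paragraph{Conventions}

All sets lie in a fixed universe, and any of them may be empty or infinite. We write $1 = \{\bullet\}$, and $\Delta_X : X \to X \times X$ for the diagonal. The theorems of \cite{hedges15} are stated over sets, and so are ours; we do not address the remark made there about other base categories.

\section{The category of pregames}\label{pregames}

The definitions in this section are those of \cite{hedges15}. An \emph{object} is a pair of sets $(X, S)$, written there as $X \otimes S^*$. We put $I = (1, 1)$ and $(X_1, S_1) \otimes (X_2, S_2) = (X_1 \times X_2, S_1 \times S_2)$.

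\begin{definition}
A \emph{pregame} $\G : (X, S) \to (Y, R)$ is a set $\Sigma_\G$ of strategy profiles together with, for each $\sigma \in \Sigma_\G$,
\begin{itemize}
\item a \emph{play function} $\P_\G^\sigma : X \to Y$,
\item a \emph{coplay function} $\C_\G^\sigma : X \times R \to S$,
\item a \emph{rationality predicate} $\E_\G^\sigma$ on the set $X \times R^Y$ of \emph{contexts}.
\end{itemize}
\end{definition}

Two pregames of the same type are identified if some bijection of their strategy sets preserves these data. This is the usual precise form \cite{ghwz} of the convention in \cite{hedges15} that naturally isomorphic sets are equal. We omit $\sigma$ when it is fixed.

\begin{definition}
The \emph{composite} $\H \circ \G$ of $\G : (X, S) \to (Y, R)$ and $\H : (Y, R) \to (Z, Q)$ has strategy set $\Sigma_\G \times \Sigma_\H$ and, for each pair of strategies,
\begin{gather*}
\P_{\H \circ \G}\, x = \P_\H (\P_\G x), \qquad
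\C_{\H \circ \G} (x, q) = \C_\G (x, \C_\H (\P_\G x, q)), \\
\E_{\H \circ \G} (x, k) \iff \E_\G (x, k') \wedge \E_\H (\P_\G x, k),
\end{gather*}
where $k' y = \C_\H (y, k (\P_\H y))$.
\end{definition}

\begin{definition}
The \emph{tensor} $\G \otimes \H$ of $\G : (X_1, S_1) \to (Y_1, R_1)$ and $\H : (X_2, S_2) \to (Y_2, R_2)$ has strategy set $\Sigma_\G \times \Sigma_\H$ and, for each pair of strategies,
\begin{gather*}
\P_{\G \otimes \H} (x_1, x_2) = (\P_\G x_1, \P_\H x_2), \\
\C_{\G \otimes \H} ((x_1, x_2), (r_1, r_2)) = (\C_\G (x_1, r_1), \C_\H (x_2, r_2)), \\
\E_{\G \otimes \H} ((x_1, x_2), k) \iff \E_\G (x_1, k_1) \wedge \E_\H (x_2, k_2),
\end{gather*}
where $k_1 y_1 = \pi_1 k (y_1, \P_\H x_2)$ and $k_2 y_2 = \pi_2 k (\P_\G x_1, y_2)$.
\end{definition}

These formulas use a strategy only through its $\P$, $\C$ and $\E$, so both operations respect our identification.

\begin{definition}
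The following pregames have one strategy, which is rational in every context.
\begin{itemize}
\item For $f : X \to Y$ and $g : R \to S$, the \emph{computation} $\langle f, g \rangle : (X, S) \to (Y, R)$, with $\P x = f x$ and $\C (x, r) = g r$. In \cite{hedges15} it is written $f \otimes g^*$.
\item The \emph{teleological unit} $\tau_X : (X, X) \to I$, with $\C (x, \bullet) = x$.
\end{itemize}
\end{definition}

The \emph{structural pregames} are the identities $\id$, associators $\alpha^{\pm 1}$, unitors $\lambda^{\pm 1}, \rho^{\pm 1}$ and symmetries $\gamma$. Each is a computation $\langle f, g^{-1} \rangle$, where $f$ and $g$ are the canonical bijections of that name between cartesian products, on first and second components respectively.

\section{Coherence theorems}\label{coherence}

A \emph{word} is a formal bracketed tensor product of objects, called its \emph{leaves}, and copies of the symbol $I$. If a word denotes $(X, S)$, we view elements of $X$ and of $S$ as tuples with one entry for each leaf. An \emph{expression} is a formal term, typed by words, built with $\circ$ and $\otimes$ from structural symbols and \emph{boxes}. A box is an occurrence of an arbitrary pregame, with words chosen for its domain and codomain. An expression $t$ denotes a pregame, whose data we write $\Sigma_t, \P_t, \C_t, \E_t$. Both operations multiply strategy sets, so $\Sigma_t \cong \prod_v \Sigma_v$, where $v$ ranges over the boxes of $t$.

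\begin{definition}
The \emph{network} of an expression consists of its boxes and a set of wires labelled by objects. It has an input wire for each leaf of the domain and an output wire for each leaf of the codomain, and is built as follows.
\begin{itemize}
\item For a box, the input wires enter the box and the output wires leave it.
\item For a structural symbol there is no box, and one wire runs from each leaf of the domain to the corresponding leaf of the codomain.
\item For $h \circ g$, the outputs of $g$ are identified, in order, with the inputs of $h$.
\item For $g \otimes h$, we take the disjoint union.
\end{itemize}
Two networks are \emph{the same} if they differ by a renaming of boxes and wires that preserves their labels and the ordered lists of wires entering and leaving each box and the whole network.
\end{definition}

Each wire has exactly one source and one target, either at a box or at the boundary. If we always list the boxes of $g$ before those of $h$, wires between boxes run from earlier to later.

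Fix a strategy for each box. Give each wire two unknowns, a \emph{forward} and a \emph{backward} value, in the first and second sets of its label. For a box $v : (X_v, S_v) \to (Y_v, R_v)$, write $(x_v, s_v)$ for the values on the wires entering it and $(y_v, r_v)$ for those on the wires leaving it. Likewise write $(x, s)$ and $(y, r)$ for the values on the inputs and outputs of the network. Each box imposes a forward and a backward equation:
\[ y_v = \P_v x_v, \qquad s_v = \C_v (x_v, r_v). \]

\begin{definition}
Let $(x, k)$ be a context for the expression, $v$ a box and $a \in Y_v$. The \emph{deviation of $v$ to $a$} is the solution of these equations with input $x$, with the forward equation of $v$ replaced by $y_v = a$, and with the extra equation $r = k y$. The \emph{local context} of $v$ is $(x_v, k_v)$, where $x_v$ is the value entering $v$ and $k_v a$ is the value of $r_v$ in this deviation.
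\end{definition}

The solution exists and is unique: compute the forward values from the first box to the last, set $r = k y$, and compute the backward values from the last box to the first. The value $x_v$ is found before $a$ is used, so it is common to all deviations of $v$. There is at least one of these, since we can take $a = \P_v x_v$.

\begin{theorem}\label{deviation}
Let $t$ be an expression, with a strategy fixed for each box.
\begin{enumerate}
\item[(i)] The forward equations imply $y = \P_t x$. Together with the backward equations they imply $s = \C_t (x, r)$.
\item[(ii)] $\E_t (x, k)$ holds iff every box $v$ is rational in its local context, that is, iff $\E_v (x_v, k_v)$ holds for all $v$.
\end{enumerate}
Consequently, expressions of the same type with the same network denote the same pregame.
\end{theorem}

\begin{proof}
We use induction on $t$. For a single box, (i) restates its equations and the local context is $(x, k)$. For a structural symbol, the wires rearrange tuples exactly as $\P_t$ and $\C_t$ do, and both sides of (ii) are true.

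\paragraph{Composition}

Let $t = h \circ g$, and write $(x, s)$, $(y, r)$ and $(z, q)$ for the values on the input, middle and output wires. By induction the forward equations give $y = \P_g x$ and $z = \P_h y$, and the backward equations then give $s = \C_g (x, r)$ and $r = \C_h (y, q)$. Eliminating $y$ and $r$ proves (i).

A deviation of a box of $g$ leaves the equations of $h$ intact, so it satisfies $r = \C_h (y, k (\P_h y)) = k' y$. It therefore restricts to the same deviation in the network of $g$, in the context $(x, k')$. A deviation of a box of $h$ leaves the equations of $g$ intact, so it satisfies $y = \P_g x$. It therefore restricts to the same deviation in the network of $h$, in the context $(\P_g x, k)$. By induction, all boxes are rational in their local contexts iff $\E_g (x, k') \wedge \E_h (\P_g x, k)$, which is $\E_t (x, k)$.

\paragraph{Tensor}

Let $t = g \otimes h$. The two networks are disjoint, so (i) holds componentwise. A deviation of a box of $g$ leaves the equations of $h$ intact, so it satisfies $r_1 = \pi_1 k (y_1, \P_h x_2) = k_1 y_1$. It therefore restricts to the same deviation in the network of $g$, in the context $(x_1, k_1)$. Symmetrically, a deviation of a box of $h$ restricts to the same deviation in the context $(x_2, k_2)$. By induction, all boxes are rational in their local contexts iff $\E_g (x_1, k_1) \wedge \E_h (x_2, k_2)$, which is $\E_t (x, k)$.

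\paragraph{Consequence}

The equations and the local contexts are defined from the network alone. The forward equations can be solved for every $x$, and then the backward ones for every $r$, so (i) and (ii) determine $\P_t$, $\C_t$ and $\E_t$. If two expressions have the same network, matching their boxes thus gives a bijection of the strategy sets $\prod_v \Sigma_v$ that preserves all three.
\end{proof}

It remains to look at the axioms. In each one we treat every object variable as a leaf, and every morphism variable as a box with one wire entering and one leaving.

\begin{theorem}\label{category}
Pairs of sets and pregames form a category $\mathbf{Pregame}$.
\end{theorem}

\begin{proof}
The expressions $\id \circ \G$, $\G$ and $\G \circ \id$ all have the network $\inp \to \G \to \out$. The expressions $(\K \circ \H) \circ \G$ and $\K \circ (\H \circ \G)$ both have the network $\inp \to \G \to \H \to \K \to \out$. Apply theorem \ref{deviation}.
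\end{proof}

\begin{theorem}\label{monoidal}
$(\mathbf{Pregame}, \otimes, I, \alpha, \lambda, \rho, \gamma)$ is a symmetric monoidal category.
\end{theorem}

\begin{proof}
By theorem \ref{deviation} it suffices that the two sides of each axiom have the same network. The axioms containing boxes are interchange and naturality. We list them with their common networks, which have one strand for each index $i$.
\[ \begin{array}{l@{\quad}l}
(\H_1 \circ \G_1) \otimes (\H_2 \circ \G_2) = (\H_1 \otimes \H_2) \circ (\G_1 \otimes \G_2)
  & \inp_i \to \G_i \to \H_i \to \out_i \\[3pt]
\alpha \circ ((\G_1 \otimes \G_2) \otimes \G_3) = (\G_1 \otimes (\G_2 \otimes \G_3)) \circ \alpha
  & \inp_i \to \G_i \to \out_i \\[3pt]
\gamma \circ (\G_1 \otimes \G_2) = (\G_2 \otimes \G_1) \circ \gamma
  & \inp_i \to \G_i \to \out_{3 - i} \\[3pt]
\lambda \circ (\id_I \otimes \G) = \G \circ \lambda
  & \inp \to \G \to \out \\[3pt]
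\rho \circ (\G \otimes \id_I) = \G \circ \rho
  & \inp \to \G \to \out
\end{array} \]
The other axioms are $\id \otimes \id = \id$, the inverse laws for $\alpha$, $\lambda$ and $\rho$, the law $\gamma \circ \gamma = \id$, and the pentagon, triangle and hexagon. These contain no boxes. Each object variable occurs once in the domain and once in the codomain, and on either side the network consists of the wires joining the two occurrences of each variable.
\end{proof}

This completes the proof of the main result. The law for the teleological unit needs only the definitions.

\begin{theorem}\label{teleological}
Every function $f : X \to Y$ satisfies $\tau_Y \circ \langle f, \id_Y \rangle = \tau_X \circ \langle \id_X, f \rangle$.
\end{theorem}

\begin{proof}
Each side is a pregame $(X, Y) \to I$ with one strategy, which is always rational, and with the unique play function $X \to 1$. The coplay functions send $(x, \bullet)$ to $\id_Y (f x)$ and $f (\id_X x)$ respectively.
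\end{proof}

The same proof covers the open games of \cite{ghwz}. These carry a best response predicate $\mathbf B^{\sigma, \sigma'} (x, k)$, which composes by the rules for $\E$ with $\P$ and $\C$ taken at $\sigma$. In theorem \ref{deviation}, fix two strategies $\sigma_v, \sigma'_v$ for each box, form the equations with $\sigma_v$, and read $\mathbf B_v^{\sigma_v, \sigma'_v}$ for $\E_v$.

\section{Relationship to selection functions}\label{selection}

Theorem \ref{deviation} also computes equilibria. A \emph{decision} is a pregame $(X, 1) \to (Y, R)$ with strategy set $Y^X$ and $\P^\sigma = \sigma$; when $X = 1$ we regard a strategy as an element of $Y$. Take an outcome function $q : X \times Y \to R$ and decisions $\D_1 : I \to (X, R)$, $\D_2 : I \to (Y, R)$ and $\D_2' : (X, 1) \to (Y, R)$. In our notation, the simultaneous and sequential games of \cite{hedges15} are
\begin{align*}
\G &= \tau_R \circ \langle q, \Delta_R \rangle \circ (\D_1 \otimes \D_2), \\
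\G' &= \tau_R \circ \langle q, \Delta_R \rangle \circ (\id_{(X, R)} \otimes \D_2') \circ \langle \Delta_X, \pi_1 \rangle \circ \D_1.
\end{align*}
Each has a single context, and an \emph{equilibrium} is a profile that is rational in it.

\begin{theorem}
A profile $(\sigma_1, \sigma_2)$ of $\G$ is an equilibrium iff
\[ \E_{\D_1}^{\sigma_1} (\bullet,\ a \mapsto q (a, \sigma_2)) \quad\text{and}\quad \E_{\D_2}^{\sigma_2} (\bullet,\ b \mapsto q (\sigma_1, b)). \]
A profile $(\sigma_1, \sigma_2)$ of $\G'$ is an equilibrium iff
\[ \E_{\D_1}^{\sigma_1} (\bullet,\ a \mapsto q (a, \sigma_2 a)) \quad\text{and}\quad \E_{\D_2'}^{\sigma_2} (\sigma_1,\ b \mapsto q (\sigma_1, b)). \]
\end{theorem}

\begin{proof}
Only the decisions can fail to be rational. In any deviation, each of them receives the value of $q$ at the pair of moves played. If the first player deviates to $a$, that pair is $(a, \sigma_2)$ in $\G$ and $(a, \sigma_2 a)$ in $\G'$. If the second deviates to $b$, it is $(\sigma_1, b)$ in both, and the value entering $\D_2'$ is $\sigma_1$. Apply theorem \ref{deviation}(ii).
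\end{proof}

If each player's predicate is $\sigma \in \varepsilon k$ for her multivalued selection function $\varepsilon$, the first pair of conditions defines a selection equilibrium. If it is $k (\sigma x) \in \varphi k$ for her multivalued quantifier $\varphi$, the second pair is optimality in the sense of \cite{eo}, with the second player's condition required only at the history $\sigma_1$. This recovers theorems 4 and 5 of \cite{hedges15}.

\section{Future directions}\label{future}

Two extensions lie outside what is proved here.

\begin{itemize}
\item We used the fact that a deviation puts a definite value on every wire. With probabilistic play, a local context must also record correlations with the wires that bypass the box \cite{bhz}. It would be useful to have an equally short argument in that setting.

\item In our networks the teleological unit is a box, so theorem \ref{teleological} is a separate law and not a renaming of wires. A diagrammatic language with that law built in is given in \cite{coherence}. One could try to prove its soundness directly from the equations of section \ref{coherence}.
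\end{itemize}

\end{document}
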